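\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,lined,ruled,noend]{algorithm2e}
\usepackage{enumerate}
\usepackage{tikz}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diam}{diam}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ent}{\mathrm{in}}

\begin{document}

\title{First-Order Complexity in Uniformly Convex Metric Spaces: Dimension and the Limits of Basic Descent}
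\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the linear rate of basic descent can be improved in uniformly convex metric spaces of finite dimension. The objective is strongly convex with quadratic modulus, has Lipschitz gradient along geodesics, and has condition number $\kappa$. The task is to locate its minimizer to within $\eps$ times the diameter. For $n\geq3$ and large $\kappa$ we construct a compact Hadamard space of dimension at most $n$ on which, for all small $\eps$, every randomized method needs $\Omega(\kappa\min\{\log(1/\eps),n\log\kappa\})$ first-order queries. The space is singular, and not all of its geodesics extend. Conversely, if computation between queries is free, then $O(n\kappa\log(2\kappa)+n^3\log(1/\eps))$ queries suffice on every compact $p$-uniformly convex space of covering dimension at most $n$, with no lower curvature bound. This determines the order of the worst-case complexity in each fixed dimension $n\geq3$, for large $\kappa$ and small $\eps$. In such a dimension, as $\kappa\to\infty$, the descent bound $\kappa\log(1/\eps)$ has the optimal order precisely when $1/\eps$ is at most polynomial in $\kappa$.
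\end{abstract}

{\small\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 90C60, 90C48, 53C23. Secondary 90C25, 68Q17, 54F45.}

\section{Introduction}
Let $(G,d)$ be a uniformly convex metric space, and consider the problem
\begin{equation}\label{e:problem}
    \mathop{\mathrm{minimize}}\limits_{x\in G}\,f(x).
\end{equation}
Luke, Pinta and Yan \cite{LPY} analyze explicit descent methods for \eqref{e:problem} when $f$ has Lipschitz gradient along geodesics. They prove linear convergence under sufficient decrease and a Polyak-\L{}ojasiewicz property \cite[Theorem 1.2]{LPY}. One instance of their basic descent method is
\begin{equation}\label{e:descent}
    x^{k+1}\in\argmin_{y\in G}\Bigl\{df(x^k)[y]+\frac L2\,d(x^k,y)^2\Bigr\},
\end{equation}
where $df(x)[y]$ is the derivative of $f$ along the geodesic from $x$ to $y$ and $L$ is the smoothness constant. On a Hadamard manifold this is gradient descent. If $f$ is $\mu$-strongly convex and $\kappa:=L/\mu$, then \eqref{e:descent} reaches relative accuracy $\eps$ in $O(\kappa\log(1/\eps))$ steps, whatever the curvature or the dimension of $G$. We ask how much better any first-order method can do when the dimension is the only thing restricted.

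Negative curvature is known to obstruct acceleration. Hamilton and Moitra \cite{HM} showed this in the hyperbolic plane for noisy oracles. Criscitiello and Boumal \cite{CB22} proved that on hyperbolic spaces deterministic methods with exact oracles need $\Omega(\kappa/\log\kappa)$ queries to reach a fixed accuracy; see \cite{CB23} for further bounds. For nonsmooth functions, tight bounds were recently found in hyperbolic spaces whose dimension is allowed to grow \cite{Cri26,Wu26}. In the other direction, eventual acceleration is possible under curvature bounds \cite{AS}, and cutting planes give a logarithmic dependence on $\eps$ on Hadamard manifolds \cite{Rus} and have been applied in cubical complexes \cite{GLLN}. The bound in \cite{Rus} involves the volume of the domain, which dimension and diameter do not control in the absence of a lower curvature bound.

We show that in dimension $n\geq3$ the descent bound cannot be improved, in the worst case, down to accuracy $\kappa^{-n}$. After that, each further digit costs a number of queries independent of $\kappa$. To our knowledge, Theorem \ref{t:lower} is the first lower bound for this function class in a fixed dimension that is superlinear in $\kappa$ at accuracy $1/\kappa$. We also know of no earlier upper bound that, like Theorem \ref{t:upper}, separates $\kappa$ from $\log(1/\eps)$ with no curvature or volume parameter, even on Hadamard manifolds.

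Both results start from the tripod of \cite[Section 5.2]{LPY}, where every function that is $C^1$ along geodesics is critical at the branch point. For the lower bound we remove this obstruction by replacing each branch point with a small triangle that has three cusps. For the upper bound we use the rigidity behind it: at any point of an $n$-dimensional space, at most $n$ smooth functions have independent differentials.

\subsection{Smooth functions and first-order methods}
A uniquely geodesic space $(G,d)$ is {\em $p$-uniformly convex}, with $p>1$ and $c>0$, if
$$
d(x_t,z)^p\leq(1-t)d(x,z)^p+t\,d(y,z)^p-\frac c2\,t(1-t)d(x,y)^p
$$
for all $x,y,z\in G$ and $t\in[0,1]$. Here $x_t=(1-t)x\oplus ty$ is the point of the geodesic from $x$ to $y$ at distance $t\,d(x,y)$ from $x$. Complete spaces with $p=c=2$ are {\em Hadamard spaces}. We take $G$ compact, with diameter $D>0$. This covers closed bounded convex subsets of boundedly compact spaces. The upper bound uses uniform convexity only through the convexity of balls.

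We write $\dim G$ for the covering dimension \cite{HW}. Thus $\dim G\leq n$ means that every open cover has a finite open refinement of order at most $n+1$, that is, with no point in more than $n+1$ members. A point lies in the {\em geodesic interior} $\mathrm{gi}\,(G)$ if every nontrivial geodesic ending there extends beyond it.

For real numbers $\mu\leq L$, let $\Fcal(\mu,L)$ be the class of continuous functions $f$ such that, for every unit-speed geodesic $\gamma$, the function $f\circ\gamma$ has a Lipschitz derivative and
$$
\mu\leq(f\circ\gamma)''\leq L\qquad\text{almost everywhere.}
$$
The underlying space will be clear from the context. The class $\Fcal(-L,L)$ consists of the functions with uniform Lipschitz gradient along geodesics in the sense of \cite[Section 3.2]{LPY}. For $\mu>0$, the class $\Fcal(\mu,L)$ consists of those that are also $\mu$-strongly convex. We always use the exponent $2$ in strong convexity, which agrees with \cite{LPY} when $p=2$. Such a function has a unique minimizer $x^*$, with value $f_*$. The directional derivative is
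$$
df(x)[y]:=\lim_{t\searrow0}\frac{f((1-t)x\oplus ty)-f(x)}t.
$$

A {\em first-order query} at $x$ returns $f(x)$ and the function $df(x)[\,\cdot\,]$. A {\em local query} returns the whole germ of $f$ at $x$. A method knows $G$, $\mu$, $L$ and the target accuracy, makes queries adaptively, and returns a point $\hat x\in G$. As in \cite{NY}, only queries are counted. The letter $C$ denotes positive absolute constants that may change from line to line, and $\log$ is the natural logarithm.

\subsection{Overview and main results}
\begin{theorem}[lower bound]\label{t:lower}
    There is an absolute constant $C_0$ such that for all $n\geq3$ and $\kappa\geq C_0$ there exist a compact Hadamard space $G$ with $\dim G\leq n$ and a finite family of functions in $\Fcal(1,\kappa)$ with the following properties.
    \begin{enumerate}[(i)]
        \item Every member of the family has its minimizer in $\mathrm{gi}\,(G)$.
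        \item Let $f$ be drawn uniformly from the family, and let $0\leq N\leq n\kappa\log(\kappa)/C_0$. For every randomized method making at most $N$ local queries,
        $$
        d(\hat x,x^*)\geq\frac D{C_0}\exp\Bigl(-\frac{C_0N}\kappa\Bigr)\qquad\text{with probability at least }\frac12.
        $$
    \end{enumerate}
\end{theorem}

\begin{theorem}[upper bound]\label{t:upper}
    Let $G$ be compact and $p$-uniformly convex with $\dim G\leq n$. Let $0<\mu\leq L$, $\kappa:=L/\mu$ and $\eps\in(0,1/2]$. There is a deterministic method that, for every $f\in\Fcal(\mu,L)$, makes at most
    $$
    C\bigl(n\kappa\log(2\kappa)+n^3\log(1/\eps)\bigr)
    $$
    first-order queries and returns a point with $f(\hat x)-f_*\leq\frac\mu2\eps^2D^2$, and hence with $d(\hat x,x^*)\leq\eps D$.
\end{theorem}

Let $\Ncal(n,\kappa,\eps)$ be the least $N$ with the following property. On every compact $p$-uniformly convex space of dimension at most $n$, some randomized method with at most $N$ first-order queries achieves $d(\hat x,x^*)\leq\eps D$ with probability at least $2/3$, for each $f\in\Fcal(1,\kappa)$.

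\begin{corollary}[worst-case complexity]\label{c:main}
    Let $n\geq3$, let $\kappa$ and $1/\eps$ exceed an absolute constant, and put $\Lambda:=\log(1/\eps)$. Then
    $$
    \frac1C\bigl(\kappa\min\{\Lambda,n\log\kappa\}+\Lambda\bigr)\leq\Ncal(n,\kappa,\eps)\leq C\bigl(\kappa\min\{\Lambda,n\log\kappa\}+n^3\Lambda\bigr).
    $$
    The same bounds hold for deterministic methods, and for Hadamard spaces alone.
\end{corollary}

For fixed $n$ the complexity therefore has order $\kappa\log\min\{\kappa,1/\eps\}+\log(1/\eps)$. The term that involves $\kappa$ is sharp in $n$ as well. Sections \ref{s:dim} and \ref{s:upper} develop the method of Theorem \ref{t:upper}. Section \ref{s:lower} builds the spaces of Theorem \ref{t:lower}; the construction can be read independently.

\section{Directional derivatives and dimension}\label{s:dim}
In this section and the next, $G$ is compact and $p$-uniformly convex with $\dim G\leq n$. After rescaling $d$ and $f$ we assume $D=\mu=1$ and $L=\kappa$.

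\subsection{Basic properties and descent}
Taylor's formula along a geodesic gives, for $f\in\Fcal(\mu',L')$ and $x_t=(1-t)x\oplus ty$,
\begin{equation}\label{e:taylor}
    \frac{\mu'}2t^2d(x,y)^2\leq f(x_t)-f(x)-t\,df(x)[y]\leq\frac{L'}2t^2d(x,y)^2.
\end{equation}
Geodesics in a compact uniquely geodesic space depend continuously on their endpoints \cite[Corollary I.3.13]{BH}. By \eqref{e:taylor} the difference quotients converge uniformly, so $(x,y)\mapsto df(x)[y]$ is continuous. For $f\in\Fcal(1,\kappa)$ we have $df(x^*)[\,\cdot\,]\geq0$, and two applications of \eqref{e:taylor} yield
\begin{equation}\label{e:growth}
\begin{aligned}
    f(x)-f_*&\geq\tfrac12d(x,x^*)^2,\\
    df(x)[x^*]&\leq f_*-f(x)-\tfrac12d(x,x^*)^2\leq-d(x,x^*)^2.
\end{aligned}
\end{equation}

The next lemma is the standard analysis of the composite gradient method \cite{Nes}; see \cite{MP} for Hadamard manifolds.

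\begin{lemma}[rate of basic descent]\label{l:descent}
    For $f\in\Fcal(1,\kappa)$ the iterates \eqref{e:descent} satisfy
    $$
    f(x^{k+1})-f_*\leq(1-1/\kappa)\bigl(f(x^k)-f_*\bigr).
    $$
    For $\eps\leq1/2$ and any starting point, $C\kappa\log(1/\eps)$ steps give $f(x^k)-f_*\leq\eps^2/2$.
\end{lemma}
\begin{proof}
    The minimum in \eqref{e:descent} is attained, by continuity. Put $E_k:=f(x^k)-f_*$ and compare $x^{k+1}$ with $(1-t)x^k\oplus tx^*$. By \eqref{e:taylor} and \eqref{e:growth},
    $$
    E_{k+1}\leq(1-t)E_k+\tfrac12(\kappa t^2-t)\,d(x^k,x^*)^2\qquad\text{for all }t\in[0,1].
    $$
    The choice $t=1/\kappa$ proves the first claim. The choice $t=2/(k+2)$ gives $E_k\leq2\kappa/(k+2)$ for $k\geq1$, by induction. Hence $E_k\leq2$ after $\lceil\kappa\rceil$ steps, and the second claim follows from the first.
\end{proof}

\subsection{Rank and centerpoints}
Given $y_0,\dots,y_m\in G$, define a map $\Gamma$ from the standard simplex $\Delta^m$ to $G$ by iterated coning. For $m=0$ its value is $y_0$. For $m\geq1$ put
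$$
\Gamma(w):=(1-w_m)\,\Gamma'\Bigl(\frac{(w_0,\dots,w_{m-1})}{1-w_m}\Bigr)\oplus w_my_m,
$$
where $\Gamma'$ is the map for $y_0,\dots,y_{m-1}$, and put $\Gamma(w):=y_m$ if $w_m=1$. The map $\Gamma$ is continuous. The point $\Gamma(w)$ lies in every ball that contains all $y_j$ with $w_j>0$.

Simplices were used to detect dimension by Kleiner \cite{Kle}. For affine functions on CAT$(0)$ spaces, a much more precise structure theorem than the next lemma is due to Lytchak and Schroeder \cite{LS}.

\begin{lemma}[rank bound]\label{l:rank}
    Let $h_1,\dots,h_m\in\Fcal(-1,1)$ and $x,b_1,\dots,b_m\in G$. If the matrix $A:=(dh_i(x)[b_j])_{i,j}$ is invertible, then $m\leq n$.
\end{lemma}
\begin{proof}
    For $\tau\in(0,1)$ let $\Gamma$ be the map for $y_0:=x$ and $y_j:=(1-\tau)x\oplus\tau b_j$. Its image lies in the ball of radius $\tau$ about $x$. Along a geodesic of length at most $2\tau$, each $h_i$ differs from its linear interpolant by at most $\tau^2/2$. Apply this to each coning step, and apply \eqref{e:taylor} to the vertices. For $h:=(h_1,\dots,h_m)^{\mathrm T}$ we obtain
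    $$
    h(\Gamma(w))=h(x)+\tau A(w_1,\dots,w_m)^{\mathrm T}+O(\tau^2),
    $$
    uniformly in $w\in\Delta^m$. Choose a finite open cover of $G$ of order at most $n+1$ such that $h$ oscillates by at most $\tau^2$ on each member. Since $A$ is invertible, the preimages of the members under $\Gamma$ have diameter $O(\tau)$. So $\Delta^m$ has arbitrarily fine open covers of order at most $n+1$, and Lebesgue's covering theorem gives $m\leq n$.
\end{proof}

The following is a metric version, for finite sets, of Rusciano's centerpoint theorem \cite{Rus}, whose proof also rests on a fixed point. Helly's theorem holds in our setting \cite{Iva}, but the sets $\{y\mid df(z)[y]<0\}$ need not be convex.

\begin{lemma}[centerpoints]\label{l:center}
    For every nonempty finite set $S\subset G$ there is a point $z\in G$ such that
    $$
    \bigl|\{a\in S\mid df(z)[a]\geq0\}\bigr|\geq\frac{|S|}{n+1}\qquad\text{for all }f\in\Fcal(1,\kappa).
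    $$
\end{lemma}
\begin{proof}
    We first recall Schauder's argument that every continuous $\Phi:G\to G$ has a fixed point. Cover $G$ by open balls of radius $\tau$ with centers $y_0,\dots,y_m$, and let $\pi:G\to\Delta^m$ be a subordinate partition of unity. Then $d(\Gamma(\pi(x)),x)\leq\tau$ for all $x$. By Brouwer's theorem $\pi\circ\Phi\circ\Gamma$ has a fixed point $w$, and $x:=\Gamma(w)$ satisfies $d(x,\Phi(x))\leq\tau$. Now let $\tau\to0$ and use compactness.

    Suppose that the lemma fails. Then for every $z$ there are a function $f_z\in\Fcal(1,\kappa)$ and a set $S_z\subset S$ with $|S\setminus S_z|<|S|/(n+1)$ such that $z$ belongs to the open set
    $$
    U_z:=\{x\in G\mid df_z(x)[a]<0\text{ for all }a\in S_z\}.
    $$
    Refining and shrinking this cover gives a finite closed cover $(K_i)$ of order at most $n+1$ with $K_i\subset U_{z_i}$. Any $n+1$ of the sets $S_z$ have a common element. Therefore the open sets
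    $$
    O_a:=G\setminus\bigcup\{K_i\mid a\notin S_{z_i}\},\qquad a\in S,
    $$
    cover $G$. Let $(w_a)$ be a subordinate partition of unity. Choose $\tau\in(0,1)$ so that the closed $\tau$-neighborhood of each $K_i$ lies in $U_{z_i}$.

    Define $\Phi(x)$ by starting from $y=x$ and replacing $y$ by $(1-\tau w_a(x))y\oplus\tau w_a(x)a$ for each $a\in S$, in a fixed order. The map $\Phi$ is continuous. Let $x\in K_i$. The total movement is at most $\tau$, so it takes place in $U_{z_i}$. Movement toward $a$ occurs only if $w_a(x)>0$, and then $a\in S_{z_i}$. Hence $f_{z_i}$ has negative derivative throughout every such move. At least one weight is positive, so $f_{z_i}(\Phi(x))<f_{z_i}(x)$. Thus $\Phi$ has no fixed point, a contradiction.
\end{proof}

\begin{corollary}[search by cuts]\label{c:search}
    Let $S\subset G$ be finite and nonempty. For $f\in\Fcal(1,\kappa)$, at most $1+(n+1)\log|S|$ first-order queries suffice to find $z\in G$ with $f(z)\leq\min_Sf$.
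\end{corollary}
\begin{proof}
    Query a centerpoint $z$ of the remaining points, and discard every $a$ with $df(z)[a]\geq0$. By convexity, $f(z)\leq f(a)$ for each discarded $a$. After $k$ queries at most $|S|e^{-k/(n+1)}$ points remain. When none remain, return the best point queried.
\end{proof}

\section{Descent with cuts}\label{s:upper}
Corollary \ref{c:search} cannot simply be applied to a fine net of $G$, because the size of such a net is not bounded in terms of $n$ and $\eps$. We use the possible objective functions themselves as coordinates. Where they separate the possible minimizers well, they provide a small net. At a scale where they do not, we fall back on descent. Each such scale produces a new independent differential at $x^*$, so there are at most $n$ of them.

\subsection{Partitions into cells}
Make a first query at any point $x^0$. Let $\Vcal_1$ be the set of all $g\in\Fcal(1,\kappa)$ that agree with the answer, and put
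$$
\Hcal:=\{(g-g')/\kappa\mid g,g'\in\Vcal_1\},\qquad\varrho(a,b):=\sup_{h\in\Hcal}|h(a)-h(b)|.
$$
Each $h\in\Hcal$ belongs to $\Fcal(-1,1)$ and vanishes to first order at $x^0$, so $|h|\leq1/2$ by \eqref{e:taylor}. Thus $\varrho$ is a pseudometric on $G$ with $\varrho\leq1$.

\begin{lemma}[cells]\label{l:cells}
    Let $V\subset G$ be nonempty and let $K\geq1$ be an integer. Then $V$ can be partitioned into at most $37^{nK}$ cells, each cell $W$ being assigned a size $s\in\{1,2^{-1},\dots,2^{-K}\}$, such that
    \begin{enumerate}[(a)]
        \item $\diam_dW\leq s$ and $\diam_\varrho W\leq2s^2$;
        \item $s=2^{-K}$ or $\diam_dW>s/2$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    The single cell $V$ of size $1$ satisfies (a). It suffices to split a cell $W$ of size $s$ that satisfies (a) but not (b) into at most $37^n$ cells that satisfy (a) with size $r:=s/2$.

    We have $\diam_dW\leq r$. Fix $x\in W$, and for $a\in W$ put $\xi(a):=(dh(x)[a])_{h\in\Hcal}$. By \eqref{e:taylor},
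    \begin{equation}\label{e:linear}
        \bigl|h(a)-h(x)-dh(x)[a]\bigr|\leq r^2/2\qquad\text{for all }h\in\Hcal,\ a\in W.
    \end{equation}
    Since $\varrho(a,x)\leq8r^2$, it follows that $\|\xi(a)\|_\infty\leq9r^2$. By Lemma \ref{l:rank}, the vectors $\xi(a)$ span a subspace of $\ell^\infty(\Hcal)$ of dimension at most $n$. In that subspace, the usual volume comparison covers the ball of radius $9r^2$ by at most $(1+2\cdot18)^n=37^n$ balls of radius $r^2/2$. Partition $W$ according to the first of these balls that contains $\xi(a)$. By \eqref{e:linear}, each part has $\varrho$-diameter at most $r^2+r^2$.
\end{proof}

\subsection{Convergence of the method}
For $\eps\in(0,1/2]$ set
\begin{equation}\label{e:parameters}
    \theta:=\frac1{(100\kappa)^2},\quad\eta:=\frac\theta{8\sqrt\kappa},\quad M:=\Bigl\lceil\kappa\log\frac{4\kappa}{\eta^2}\Bigr\rceil,\quad K:=\Bigl\lceil\log_2\frac1\eps\Bigr\rceil.
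\end{equation}

\begin{algorithm}[ht]
    \caption{Descent with cuts}\label{a:main}
    Query any point $x^0$ and form the pseudometric $\varrho$.\\
    \For{$i=1,\dots,n+1$}{
        Let $\Vcal_i$ be the set of functions in $\Fcal(1,\kappa)$ that agree with all answers so far, and let $V_i$ be the set of their minimizers.\\
        Partition $V_i$ by Lemma \ref{l:cells}, and let $S_i$ contain one point of each cell.\\
        Apply Corollary \ref{c:search} to $S_i$.\\
        From the resulting point take $M$ steps of \eqref{e:descent}, and query the final point $z_i$.
    }
    Return the point $z_i$ with the least function value.
\end{algorithm}

\begin{proposition}[$n+1$ rounds suffice]\label{p:rounds}
    For every $f\in\Fcal(1,\kappa)$, Algorithm \ref{a:main} returns a point with $f(\hat x)-f_*\leq\eps^2/2$.
\end{proposition}
\begin{proof}
    We have $f\in\Vcal_i\subset\Vcal_1$ in every round. Let $W_i$ be the cell of $V_i$ that contains $x^*$, and let $s_i$ be its size. The point $b\in S_i\cap W_i$ minimizes some $g\in\Vcal_i$, so
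    $$
    f(b)-f_*\leq(f-g)(b)-(f-g)(x^*)\leq\kappa\varrho(b,x^*)\leq2\kappa s_i^2.
    $$
    Corollary \ref{c:search}, Lemma \ref{l:descent} and \eqref{e:growth} now give
    \begin{equation}\label{e:round}
        f(z_i)-f_*\leq2\kappa e^{-M/\kappa}s_i^2\leq\tfrac12\eta^2s_i^2,\qquad d(z_i,x^*)\leq\eta s_i.
    \end{equation}
    If $s_i=2^{-K}$ for some $i$, we are done. Suppose not. By Lemma \ref{l:cells}, each $W_i$ then contains a point $b_i$, minimizing some $g_i\in\Vcal_i$, with
    $$
    s_i/4<d(x^*,b_i)\leq s_i.
    $$
    Put $h_i:=(g_i-f)/\kappa\in\Hcal$ and $A_{ij}:=dh_i(x^*)[b_j]$ for $1\leq i,j\leq n+1$. We show that $A$ is invertible, contrary to Lemma \ref{l:rank}.

    {\em The sizes decrease quickly.} The functions $g_{i+1}$ and $f$ give the same answer at $z_i$. Applying \eqref{e:growth} to $g_{i+1}$, we get $df(z_i)[b_{i+1}]\leq-d(z_i,b_{i+1})^2$. Inequality \eqref{e:taylor} with $t=1/\kappa$ then gives
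    $$
    f_*\leq f(z_i)-\frac1{2\kappa}d(z_i,b_{i+1})^2.
    $$
    By \eqref{e:round}, $d(z_i,b_{i+1})\leq\sqrt\kappa\,\eta s_i$, and therefore
    \begin{equation}\label{e:sizes}
        s_{i+1}<4d(x^*,b_{i+1})\leq8\sqrt\kappa\,\eta s_i=\theta s_i.
    \end{equation}

    {\em The entries of $A$.} Inequality \eqref{e:growth} for $g_i$, together with $df(x^*)[b_i]\geq0$, bounds the diagonal. Inequality \eqref{e:taylor} and $\varrho(x^*,b_j)\leq2s_j^2$ bound every entry. The results are
    \begin{equation}\label{e:entries}
        A_{ii}\leq-\frac{s_i^2}{16\kappa},\qquad|A_{ij}|\leq3s_j^2.
    \end{equation}
    Now let $i>j$, and put $t:=\eta s_{i-1}/s_j$. By \eqref{e:sizes} and $\eta\leq\theta$, we have $t\leq\theta^{i-j}<1$. Both $z_{i-1}$ and $y:=(1-t)x^*\oplus tb_j$ lie within distance $ts_j$ of $x^*$. Since $h_i$ vanishes to first order at $z_{i-1}$, we have $|h_i(x^*)|\leq\frac12t^2s_j^2$ and $|h_i(y)|\leq2t^2s_j^2$. Applying \eqref{e:taylor} at $x^*$ gives $t|A_{ij}|\leq3t^2s_j^2$, so
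    \begin{equation}\label{e:below}
        |A_{ij}|\leq3\theta^{i-j}s_j^2\qquad\text{for }i>j.
    \end{equation}

    {\em Diagonal dominance.} Rescale the rows and columns by setting $\widetilde A_{ij}:=\theta^{(j-i)/2}s_j^{-2}A_{ij}$. By \eqref{e:entries} and \eqref{e:below}, $|\widetilde A_{ij}|\leq3\theta^{|i-j|/2}$. Hence
    $$
    \sum_{j\neq i}|\widetilde A_{ij}|\leq\frac{6\sqrt\theta}{1-\sqrt\theta}=\frac6{100\kappa-1}<\frac1{16\kappa}\leq|\widetilde A_{ii}|.
    $$
    So $\widetilde A$ is invertible, and so is $A$.
\end{proof}

\section{Hard functions on branching spaces}\label{s:lower}
Our hard functions are indexed by binary words, and a query reveals on average at most two new letters. For $\omega,w\in\{0,1\}^B$, let $\ell(\omega,w)$ be the length of their longest common prefix.

\begin{definition}[hidden family]\label{d:hidden}
    A family of functions $(f_\omega)_{\omega\in\{0,1\}^B}$ on a space $Z$ is {\em hidden by the branches} $Z_w\subset Z$, $w\in\{0,1\}^B$, if
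    \begin{enumerate}[(a)]
        \item every point of $Z$ has a neighborhood contained in some branch;
        \item for each $w$, the restriction of $f_\omega$ to $Z_w$ depends on $\omega$ only through $\ell(\omega,w)$.
    \end{enumerate}
\end{definition}

The reduction to guessing a string is a familiar device in Euclidean oracle complexity; see \cite{BGP}.

\begin{lemma}[guessing a word]\label{l:guess}
    Let $(f_\omega)$ be a hidden family and let $\omega$ be uniformly distributed. With probability at least $1/2$, the output of a randomized method making at most $N$ local queries lies in a branch $Z_w$ with $\ell(\omega,w)<4(N+1)$.
\end{lemma}
\begin{proof}
    For each point $x$ fix a word $w(x)$ whose branch contains a neighborhood of $x$. The number $\ell(\omega,w(x))$ determines the germ of $f_\omega$ at $x$, so we may let a query return this number. Treat the output as one more query, and condition on the random choices of the method.

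    Put $R_0:=0$, and let $R_k$ be one plus the largest of the first $k$ answers, truncated at $B$. These answers reveal exactly the first $R_k$ letters of $\omega$. The other letters remain independent and uniform. If the next word disagrees with a revealed letter, then $R_{k+1}=R_k$. Otherwise the increment is at most the waiting time for a mismatch, which has mean at most $2$. Hence $\ell(\omega,w(\hat x))$ has expectation at most $2(N+1)$, and Markov's inequality applies.
\end{proof}

\subsection{Filling in the tripod}
We use three standard facts. First, finite $\ell^2$-products of Hadamard spaces are Hadamard, and their geodesics have constant-speed geodesics as components. Second, gluing Hadamard spaces along isometric closed convex subsets gives a Hadamard space \cite[Theorem II.11.1]{BH}. Third, a closed Jordan domain in the plane with piecewise smooth boundary is Hadamard in its length metric \cite{Bis}.

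Our planar domains are bounded by segments and by circular or parabolic arcs that bulge into the domain, and all their interior angles are at most $\pi$. A geodesic cannot pass through a corner of angle less than $\pi$. Near any other point the domain is convex or is the complement of an open convex set with $C^1$ boundary. Geodesics are therefore taut strings: $C^1$ curves made of finitely many segments and pieces of the arcs. All geodesics ending at a cusp arrive with the same tangent.

We say that $f$ has {\em outward slope} $\sigma$ at a point $v$ if $df(v)[y]=-\sigma\,d(v,y)$ for all $y$. Equivalently, $f$ has derivative $\sigma$ at the end of every unit-speed geodesic that ends at $v$.

\begin{lemma}[gluing functions]\label{l:glue}
    Let finitely many compact Hadamard spaces be glued at single points in the pattern of a tree, with each junction lying in exactly two pieces. Let $f$ be continuous and belong to $\Fcal(\mu,L)$ on each piece. If at every junction the two restrictions of $f$ have outward slopes with sum zero, then $f\in\Fcal(\mu,L)$ on the union.
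\end{lemma}
\begin{proof}
    A geodesic is a finite concatenation of geodesics of the pieces. By hypothesis, the one-sided derivatives of $f$ along it agree at each junction.
\end{proof}

At the center of a tripod, three slopes would have to cancel in pairs, which forces them to vanish. We replace the center by the closed region $Y$ between three mutually tangent unit circles (Figure \ref{f:pieces}), with its length metric.

\begin{figure}[ht]
    \centering
    \begin{tikzpicture}
        \begin{scope}[shift={(0,1.25)},scale=2.4]
            \draw[fill=gray!25] (0,0) arc[start angle=-90,end angle=-30,radius=1]
                arc[start angle=150,end angle=210,radius=1]
                arc[start angle=30,end angle=90,radius=1] -- cycle;
            \node[left] at (0,0) {$v$};
        \end{scope}
        \begin{scope}[shift={(4.4,0)}]
            \draw[fill=gray!25] plot[domain=0:1] (\x,{0.5*\x+1.774*\x*\x})
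                -- plot[domain=0:1] ({4.047+\x},{2.274+0.25*\x*\x}) -- cycle;
            \node[left] at (0,0) {entry};
            \node[right] at (5.047,2.524) {exit};
        \end{scope}
    \end{tikzpicture}
    \caption{Left: the triangle $Y$. Right: the block $P$ of Section \ref{s:block}, seen over a path of $T$ from the entry to one exit.}\label{f:pieces}
\end{figure}

\begin{lemma}[functions on the triangle]\label{l:triangle}
    For each cusp $v$ of $Y$ there is a $2$-Lipschitz function $\beta_v:Y\to[0,\pi/3]$ in $\Fcal(0,7)$. It has value $0$ and outward slope $-1$ at $v$, and value $\pi/3$ and outward slope $1$ at the other two cusps. There is also a $1$-Lipschitz function $q_Y\in\Fcal(1,2)$ with outward slope $1/\sqrt3$ at every cusp.
\end{lemma}
\begin{proof}
    Put $v$ at the origin and the centers of the circles at $(0,\pm1)$ and $(\sqrt3,0)$. The sides of $Y$, parametrized by arclength, are
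    $$
    (\sin\phi,\pm(1-\cos\phi)),\quad0\leq\phi\leq\tfrac\pi3,\qquad\text{and}\qquad(\sqrt3-\cos\phi,\sin\phi),\quad|\phi|\leq\tfrac\pi6.
    $$
    Define $\beta_v(x):=\arcsin x_1$. On $Y$ we have $0\leq x_1\leq\sqrt3/2$. There $\arcsin$ has first derivative in $[1,2]$ and second derivative in $[0,4\sqrt3]$, which settles the bounds along segments. On the first two sides $\beta_v=\phi$. So its second derivative vanishes there, and its values and slopes at the cusps are as stated. On the third side the second derivative is
    $$
    \arcsin''(x_1)\sin^2\phi+\arcsin'(x_1)\cos\phi\in[0,\sqrt3+2].
    $$

    Let $o:=(1/\sqrt3,0)$ be the center of $Y$, and put $q_Y(x):=\frac12|x-o|^2$. Its second derivative is $1$ along segments. Along the third side it is $(2/\sqrt3)\cos\phi\in[1,2]$, and the other sides follow by symmetry. Each cusp points away from $o$ and lies at distance $1/\sqrt3$ from it.
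\end{proof}

Fix an integer $m\geq2$. For each binary word $a$ of length less than $m$, take a copy of $Y$ scaled by $1/m$, with cusps labelled $\ent$, $0$ and $1$. Its {\em depth} is the length of $a$. Glue cusp $i$ of copy $a$ to cusp $\ent$ of copy $ai$. To each remaining cusp attach a {\em leg}, an interval with coordinate $s\in[0,2]$, at $s=0$. The resulting compact Hadamard space $T$ has one {\em entry leg}, indexed by $\ent$, and $2^m$ {\em exit legs}, indexed by $w\in\{0,1\}^m$. Its diameter is at most $C$.

For each leg $e$ define a continuous function $\beta_e$ on $T$ as follows. On the leg $e$ it equals $2-s$. On the other legs it equals $s$ plus a constant. On each triangle it equals $m^{-1}\beta_v(m\,\cdot)$ plus a constant, where $v$ is the cusp facing $e$. By Lemmas \ref{l:glue} and \ref{l:triangle}, $\beta_e$ is $2$-Lipschitz and belongs to $\Fcal(0,7m)$. Both $\beta_\ent$ on an exit leg and $\beta_w$ on the entry leg equal $s+2+\pi/3$.

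Let $T_w$ be the union of the entry leg, the exit leg $w$, and the $m$ triangles between them. These branches hide the family $(\beta_\omega)_{\omega\in\{0,1\}^m}$. Indeed, any two adjacent pieces lie in a common branch, which gives (a). For (b), consider a triangle of $T_w$. Its cusp facing the leg $\omega$ is the one leading to $w$ if the depth is less than $\ell(\omega,w)$. It is the other outgoing cusp at depth $\ell(\omega,w)$, and it is the cusp $\ent$ at greater depths. The additive constants are fixed by continuity from the entry leg.

We also need a strongly convex function $Q$ on $T$. On the entry leg put $Q:=\frac12(2-s)^2$. On a triangle of depth $i$ put
$$
Q:=m^{-2}q_Y(m\,\cdot)+\Bigl(2+\frac{2i+1}{\sqrt3\,m}\Bigr)\beta_\ent+\text{const}.
$$
Its outward slopes are $-2-2i/(\sqrt3m)$ at the cusp $\ent$ and $2+2(i+1)/(\sqrt3m)$ at the other two. On each exit leg let $Q$ be the quadratic whose derivative rises from $2+2/\sqrt3$ at $s=0$ to $6$ at $s=2$. Choose the constants to make $Q$ continuous. Then $Q$ is $C$-Lipschitz, and $Q\in\Fcal(1,Cm)$ by Lemma \ref{l:glue}.

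\subsection{A three-dimensional block}\label{s:block}
The space $T$ hides $m$ letters at a single scale. To hide more, we want to attach smaller copies at the exits. But a strongly convex function whose minimizer is far away has slope of order one on such a copy. On a copy of size $r$, carrying this slope by $\beta_\ent$ costs a second derivative of order $m/r$. We add a coordinate that carries the slope at cost $1/r$.

Put $H:=7/4+\pi/6$, and define a continuous function $\psi$ on $T$ by
$$
\psi:=\begin{cases}
    H+\frac14(s-1)^2&\text{on the exit legs, for }1\leq s\leq2,\\[2pt]
    \frac12(2-s)+(H-\frac12)(2-s)^2&\text{on the entry leg, for }1\leq s\leq2,\\[2pt]
    H&\text{elsewhere.}
\end{cases}
$$
The {\em block} is the set
$$
P:=\bigl\{(x,t)\in T\times\bbR\bigm|\tfrac12\beta_\ent(x)\leq t\leq\psi(x)\bigr\}
$$
with its length metric. On the outer half of each leg, $\psi-\frac12\beta_\ent$ is a positive multiple of $(2-s)^2$. The part of $P$ over that half is therefore a planar horn that ends in a cusp. We call these cusps the {\em entry} and the {\em exits} of $P$.

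Because $\beta_\ent$ is convex, the rest of $P$ has as its closure a convex subset of $T\times\bbR$. The horns are glued to it along the segments $s=1$. So $P$ is a compact Hadamard space. Its diameter is at most $C$, since any two points can be joined by moving vertically and along the graph of $\psi$. It is a finite union of compact sets that embed in $\bbR^3$, so $\dim P\leq3$.

\begin{lemma}[functions on the block]\label{l:block}
    The functions
    $$
    u:=\sqrt5\,t,\qquad b_w:=\sqrt5\,(\beta_w(x)+t),\qquad q:=\sqrt5\,\bigl(Q(x)+\tfrac12t^2+5t\bigr)
    $$
    are $C$-Lipschitz on $P$. With $\alpha:=19+\pi/6$, their classes and outward slopes are
    $$
    \begin{array}{c|c|ccc}
        &\text{class}&\text{entry}&\text{exit }w&\text{other exits}\\\hline
        u&\Fcal(0,C)&-1&1&1\\
        b_w&\Fcal(0,Cm)&1&-1&3\\
        q&\Fcal(1,Cm)&-5&\alpha&\alpha
    \end{array}
    $$
\end{lemma}
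\begin{proof}
    The Lipschitz bounds are clear. Over a whole leg, $P$ is a planar domain of the kind described above, whose only curved side is the parabola $t=\psi(s)$, $1\leq s\leq2$. Its interior angle at $(s,t)=(1,H)$ is $\pi$ for an exit leg and less than $\pi$ for the entry leg. Hence a geodesic of $P$ consists of finitely many geodesics of $T\times\bbR$ and parabolic arcs, which meet tangentially.

    Each function has the form $\sqrt5\,(F(x)+g(t))$. Along geodesics of $T\times\bbR$ the stated bounds follow from those for $F$ and $g$. Along a parabola traversed at unit speed, the second derivative of $F+g$ is
    $$
    F''(s)\dot s^2+g''(t)\dot t^2+\frac{\psi''(s)}{(1+\psi'(s)^2)^2}\bigl(g'(t)-F'(s)\psi'(s)\bigr).
    $$
    The last term is bounded by $C$, so it remains to check that $g'\geq F'\psi'$. We have $0\leq\psi'\leq1/2$ on the exit horns and $-5\leq\psi'<0$ on the entry horn. For $u$ we have $F=0$ and $g'=1$. For $b_w$ we have $g'=1$ and $|F'|=1$, with $F'=1$ on the entry horn. For $q$ we have $g'\geq5$, with $0\leq F'\leq6$ on the exit horns and $|F'|\leq1$ on the entry horn. The inequality holds in each case.

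    The outward unit tangent is $(2,1)/\sqrt5$ at an exit, where $t=2+\pi/6$. It is $(2,-1)/\sqrt5$ at the entry, where $t=0$. The outward slopes are therefore $2F'+g'$ and $2F'-g'$, respectively, which gives the table.
\end{proof}

\subsection{Scales and products}
Put $J:=\lfloor\log_2m\rfloor$ and $r_j:=2^{-j}$. Start with one copy of $P$ at level $0$. For $1\leq j<J$, attach to each exit at level $j-1$ the entry of a new copy of $P$ scaled by $r_j$. To each exit at level $J-1$ attach a {\em tail}, an interval with coordinate $s\in[0,4r_J]$, at $s=0$. The result is a compact Hadamard space $X$ with $\dim X\leq3$ and diameter at most $C$.

A tail is indexed by the word $w=(w_0,\dots,w_{J-1})\in\{0,1\}^{mJ}$ that lists the exits leading to it. Let $x_w$ be its midpoint. The branch $X_w$ consists of this tail and, for each $j$, the part lying over $T_{w_j}$ of the level-$j$ block on the way to it.

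\begin{proposition}[hard functions in dimension three]\label{p:tower}
    There are $C$-Lipschitz functions $f_\omega\in\Fcal(1,Cm)$ on $X$, for $\omega\in\{0,1\}^{mJ}$, with $|f_\omega|\leq C$ and minimizer $x_\omega$, that are hidden by the branches $X_w$. Moreover,
    \begin{equation}\label{e:far}
        d(x,x_\omega)\geq2^{-\lfloor\ell(\omega,w)/m\rfloor}\qquad\text{for all }w\neq\omega\text{ and }x\in X_w.
    \end{equation}
\end{proposition}
\begin{proof}
    We transfer a function $\varphi$ from $P$ to a block of level $j$ as $r_j^2\varphi(\cdot/r_j)$. This preserves the classes $\Fcal(\mu,L)$, and it multiplies slopes and Lipschitz constants by $r_j$. We define $f_\omega$ piece by piece up to additive constants. These are then fixed by continuity and by requiring that $f_\omega$ vanish at the entry of level $0$.

    On the level-$j$ block on the way to the tail $\omega$, use $q+(2\alpha-5)b_{\omega_j}$. By Lemma \ref{l:block}, its outward slopes at the entry, at the exit $\omega_j$ and at the other exits are
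    $$
    2(\alpha-5)r_j,\qquad-(\alpha-5)r_j,\qquad(7\alpha-15)r_j.
    $$
    Since $2r_{j+1}=r_j$, the slopes of consecutive blocks cancel. On the tail $\omega$ use $\frac12(\alpha-5)(s-2r_J)^2$, whose outward slope $2(\alpha-5)r_J$ at $s=0$ cancels as well.

    Treat the remaining blocks in order of increasing level. If a block of level $j$ is attached to an exit with outward slope $\sigma\geq5r_j$, use
    $$
    q+(\sigma/r_j-5)\,u.
    $$
    Its outward slopes are $-\sigma$ at the entry and $\sigma+(\alpha-5)r_j$ at the exits. By induction the condition $\sigma\geq5r_j$ always holds, and all these slopes are at most $9\alpha$. The coefficient of $u$ therefore lies between $0$ and $9\alpha2^J\leq9\alpha m$. Since $u\in\Fcal(0,C)$, the function belongs to $\Fcal(1,Cm)$, and after the transfer it is $C$-Lipschitz. On a tail other than $\omega$, attached to an exit with slope $\sigma$, use $\sigma s+\frac12s^2$.

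    Lemma \ref{l:glue} gives $f_\omega\in\Fcal(1,Cm)$. The function is $C$-Lipschitz, and hence bounded by $C$. Its derivative vanishes at $x_\omega$, which is therefore its minimizer.

    Property (a) of Definition \ref{d:hidden} is inherited from $T$; at a junction, take a branch that passes through it. For (b), let $w\neq\omega$ and $j:=\lfloor\ell(\omega,w)/m\rfloor$. At levels less than $j$, the definition of $f_\omega$ on $X_w$ uses only $w$. At level $j$ it uses the restriction of $\beta_{\omega_j}$ to $T_{w_j}$, which is determined by $\ell(\omega,w)$. At greater levels and on the tail it uses only the slope $(7\alpha-15)r_j$. This proves (b). Finally, every path from $X_w$ to $x_\omega$ passes over the whole exit leg $\omega_j$ at level $j$. That leg has length $2r_j$, which proves \eqref{e:far}.
\end{proof}

The coefficient of $u$ is what stops the construction after about $\log_2m$ levels. To reach smaller scales we take products. Cutoff functions keep each factor uninformative until the preceding ones have been solved, in the spirit of the chain constructions of \cite{CDHS}.

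\begin{proposition}[hard functions in dimension $3k$]\label{p:product}
    There are absolute constants $C_1$ and $\nu\in(0,1)$ such that the following holds for all $m\geq2$ and $k\geq1$, with $B:=km\lfloor\log_2m\rfloor$. There is a compact Hadamard space $G$ with $\dim G\leq3k$ and diameter at most $C_1$, and a family $(F_\omega)_{\omega\in\{0,1\}^B}$ in $\Fcal(1,C_1m)$ hidden by branches $G_w$. The minimizer $x^*_\omega$ of $F_\omega$ lies in $\mathrm{gi}\,(G)$, and
    \begin{equation}\label{e:far2}
        d(x,x_\omega^*)\geq(\nu/2)^{\ell(\omega,w)/m}\qquad\text{for all }w\neq\omega\text{ and }x\in G_w.
    \end{equation}
\end{proposition}
\begin{proof}
    Put $\delta:=\nu r_J\leq1/2$, with $\nu$ to be chosen. Let $G:=X^k$ with the metric
    $$
    d(x,y)^2:=\sum_{i=0}^{k-1}\delta^{2i}d_X(x_i,y_i)^2.
    $$
    This is a compact Hadamard space with $\dim G\leq3k$ and diameter at most $C$.

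    Fix a smooth function $\chi:\bbR\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals $1$ on $[1,\infty)$. For a word $a\in\{0,1\}^{mJ}$, let $\chi_a:X\to[0,1]$ equal $\chi(s/r_J)$ on the tail $a$ and $0$ elsewhere. Let $f_0$ be the function of Proposition \ref{p:tower} for the zero word. Split $\omega=(\omega^0,\dots,\omega^{k-1})$ into words of length $mJ$, and define
    $$
    \Pi_i(x):=\prod_{l<i}\chi_{\omega^l}(x_l),\qquad\varphi_i(x):=f_{\omega^i}(x_i)-f_0(x_i),
    $$
    $$
    F_\omega(x):=2\sum_{i=0}^{k-1}\delta^{2i}\bigl(f_0(x_i)+\Pi_i(x)\varphi_i(x)\bigr).
    $$

    Consider a unit-speed geodesic of $G$. Its $i$-th component is a geodesic of $X$ with speed $\delta^{-i}v_i$, where $\sum_iv_i^2=1$. With primes denoting derivatives along it, we have almost everywhere
    $$
    \tfrac12F_\omega''=\sum_i\delta^{2i}\bigl((1-\Pi_i)f_0(x_i)''+\Pi_if_{\omega^i}(x_i)''\bigr)+\sum_i\delta^{2i}\bigl(2\Pi_i'\varphi_i'+\Pi_i''\varphi_i\bigr).
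    $$
    The first sum lies in $[1,Cm]$. To bound the second, put $e_i:=r_J^{-1}\sum_{l<i}\delta^{i-l}v_l$. Proposition \ref{p:tower} and the product rule give
    $$
    |\varphi_i|\leq C,\qquad\delta^i|\varphi_i'|\leq Cv_i,\qquad\delta^i|\Pi_i'|\leq Ce_i,\qquad\delta^{2i}|\Pi_i''|\leq Ce_i^2.
    $$
    By Young's convolution inequality, $\|e\|_2\leq r_J^{-1}\delta/(1-\delta)\leq2\nu$. The second sum therefore has absolute value at most $C(\|e\|_2+\|e\|_2^2)\leq C\nu$. Choose $\nu$ to make this at most $1/2$. Then $F_\omega\in\Fcal(1,C_1m)$.

    Near $x_\omega^*:=(x_{\omega^0},\dots,x_{\omega^{k-1}})$ all $\Pi_i$ equal $1$. So this point is a local, and hence the global, minimizer of $F_\omega$. Each of its components is the midpoint of a tail. A geodesic ending there extends componentwise, so $x^*_\omega\in\mathrm{gi}\,(G)$.

    Put $G_w:=X_{w^0}\times\dots\times X_{w^{k-1}}$. Property (a) of Definition \ref{d:hidden} passes to products. Let $w\neq\omega$, and let $i$ be the first index with $w^i\neq\omega^i$. The function $\chi_{\omega^i}$ vanishes on $X_{w^i}$, so $\Pi_{i'}=0$ on $G_w$ for all $i'>i$. The remaining terms are determined on $G_w$ by $w$ and $\ell(\omega,w)$, by Proposition \ref{p:tower}. This proves (b). Finally, write $\lfloor\ell(\omega,w)/m\rfloor=iJ+j$ with $0\leq j<J$. For $x\in G_w$, inequality \eqref{e:far} gives
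    $$
    d(x,x_\omega^*)\geq\delta^i2^{-j}=\nu^i2^{-iJ-j}\geq(\nu/2)^{iJ+j},
    $$
    which implies \eqref{e:far2}.
\end{proof}

\subsection{Proofs of main results}
{\em Proof of Theorem \ref{t:lower}.} Apply Proposition \ref{p:product} with $k:=\lfloor n/3\rfloor$ and $m:=\lfloor\kappa/C_1\rfloor$. For large $\kappa$ we have $m\geq\max\{2,\kappa/C\}$ and $B\geq n\kappa\log(\kappa)/C$. The functions $F_\omega$ belong to $\Fcal(1,\kappa)$ and satisfy (i). If $C_0$ is large enough, the bound on $N$ in (ii) implies $4(N+1)\leq B$. By Lemma \ref{l:guess}, with probability at least $1/2$ the output lies in a branch $G_w$ with $\ell(\omega,w)<4(N+1)$. In that case $w\neq\omega$, and \eqref{e:far2} gives
$$
d(\hat x,x_\omega^*)\geq(\nu/2)^{4(N+1)/m}\geq C^{-1}e^{-CN/\kappa}.
$$
Since $D\leq C_1$, this proves (ii). \qed

\medskip
{\em Proof of Theorem \ref{t:upper}.} Rescale so that $D=\mu=1$, and run Algorithm \ref{a:main}. Its accuracy follows from Proposition \ref{p:rounds} and \eqref{e:growth}. By Lemma \ref{l:cells} and Corollary \ref{c:search}, the number of queries is at most
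$$
1+(n+1)\bigl(n(n+1)K\log37+M+2\bigr).
$$
By \eqref{e:parameters}, $M\leq C\kappa\log(2\kappa)$ and $K\leq C\log(1/\eps)$. Also $n\geq1$, because $G$ contains a nontrivial geodesic. \qed

\medskip
{\em Proof of Corollary \ref{c:main}.} For the upper bound use Lemma \ref{l:descent} if $\Lambda\leq n\log\kappa$, and Theorem \ref{t:upper} otherwise.

Suppose that a method with $N$ queries succeeds with probability at least $2/3$ on the space of Theorem \ref{t:lower}. Then $N>n\kappa\log(\kappa)/C_0$ or $e^{-C_0N/\kappa}\leq C_0\eps$. For $\eps\leq C_0^{-2}$ this gives $N\geq\kappa\min\{\Lambda,n\log\kappa\}/(2C_0)$.

It remains to show that $\Ncal(n,\kappa,\eps)\geq\Lambda/C$. This is the classical nested-interval argument \cite{NY}, which we include for completeness. Let $\zeta$ be a smooth function supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. Choose $\tau\in(0,1/6]$ with $4\tau|(x\zeta(x))''|\leq1$ for all $x$. Put $I_\emptyset:=[-1,1]$. If the closed interval $I_a$ has center $y$ and radius $r$, let $I_{a0}$ and $I_{a1}$ have centers $y\mp2\tau r$ and radius $\tau r$.

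Given $\omega\in\{0,1\}^B$, start with the function $x^2$. For each proper prefix $a$ of $\omega$ in turn, add
$$
\pm4\tau r\,(x-y)\,\zeta\bigl((x-y)/r\bigr),
$$
with the upper sign if the next letter is $0$. This term is supported in $I_a$. After adding it, the function on the next interval is the squared distance to that interval's center, plus a constant. The final function therefore belongs to $\Fcal(1,3)$ and is minimized at the center of $I_\omega$.

This family is hidden by the relatively open sets obtained from $[-1,1]$ by deleting all $I_a$ with $a$ of length at most $B$ and not a prefix of $w$. For $w\neq\omega$ this branch misses $I_\omega$. With $B:=4(N+1)$, Lemma \ref{l:guess} shows that the error is at least $\tau^B$ with probability at least $1/2$. Success requires $\tau^B\leq2\eps$, so $N\geq\Lambda/C$ for small $\eps$.

The upper bounds used deterministic methods and the lower bounds used Hadamard spaces, which gives the last assertion. \qed

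\section{Examples and limitations}
\begin{example}[cones]
    Let $G$ be the unit ball about the apex $o$ of a flat two-dimensional cone with total angle $\Theta\geq2\pi$. It is a compact Hadamard space, and $\frac12d(\cdot,o)^2\in\Fcal(1,1)$. Its area $\Theta/2$ is arbitrarily large. So the hypotheses of Theorem \ref{t:upper} give no control on the volume or the covering numbers of $G$.
\end{example}

\begin{example}[finding a steepest descent direction]
    It is noted in \cite[Section 5]{LPY} that computing a steepest descent direction may be as hard as solving \eqref{e:problem}. For smooth functions the cost in evaluations is small. Let $G$ be compact and $p$-uniformly convex with $\dim G\leq n$, and fix $x\in G$. By Lemma \ref{l:rank}, the functions $df(x)[\,\cdot\,]$ with $f\in\bigcup_{L>0}\Fcal(-L,L)$ form a vector space of dimension at most $n$. Hence there are points $y_1,\dots,y_n$, depending only on $G$ and $x$, such that the numbers $df(x)[y_i]$ determine all directional derivatives at $x$. A first-order query thus amounts to $n+1$ scalar evaluations.
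\end{example}

Algorithm \ref{a:main} is economical only in queries. We do not claim that its partitions and centerpoints can be computed efficiently. The coefficient of $\log(1/\eps)$ in Corollary \ref{c:main} is only located between a constant and $Cn^3$.

The functions of Theorem \ref{t:lower} satisfy the hypotheses of \cite[Proposition 3.11]{LPY}, which yields the Polyak-\L{}ojasiewicz property. Their minimizers lie in the geodesic interior, but we do not claim this for entire level sets, as assumption (ii) of \cite[Theorem 1.3]{LPY} would require. The step \eqref{e:descent} needs no such assumption. We do not know whether the factor $\log\kappa$ in the term $n\kappa\log\kappa$ is necessary on balls of Hadamard manifolds, or in dimension two.

\end{document}
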